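# Variable Selection for Dynamic Treatment Regimes When the Outcome Scale Is Unknown

Claude

*Autonomous unpublished manuscript*

Regression-based methods for selecting tailoring variables assume that the treatment effect is linear on the scale on which the outcome was recorded. If it is linear on another scale, they can retain purely prognostic covariates and discard the ones that determine the best treatment. We show that the scale need not be known. We study a structural nested model in which the outcome is subject to an unknown increasing transformation and the treatment-free distribution is unspecified. A doubly robust, polynomial-time procedure estimates an $s$-sparse rule in $p$ covariates with squared error of order $s\log p/n$ at every stage. At the last stage, for $s$ up to a small power of $n$, a corrected estimator is asymptotically normal and selects exactly the right variables at signal strength $\sqrt{\log p/n}$. Neither rate could be improved if the scale were known. A rank-based version needs no smoothness of the transformation. The results also apply to the sparse linear transformation model with unknown error distribution.

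## 1 Introduction

A dynamic treatment regime (DTR) prescribes treatment at each of several stages as a function of the patient's history. When the history is high dimensional, the analyst must decide which covariates the rules should use. Bian et al. (2023) do so by penalized dynamic weighted ordinary least squares (pdWOLS), and establish double robustness and an oracle property for fixed $p$. Shi et al. (2018) treat growing $p$ by penalized A-learning. Both methods tolerate a wrong nuisance model, but both require the treatment contrast, or blip, to be linear on the recorded scale of the outcome.

For an outcome such as a depression score, that scale is a convention, and the convention affects which variables are selected. If the mean outcome is a nonlinear function of $\beta^\top x+\psi_0a$, a second-order expansion contains interactions proportional to $\psi_0\beta_j\,ax_j$, although one treatment is best for everyone. These are the removable interactions of Tukey (1949). They have exactly the product form that pdWOLS uses to enforce heredity. Separating them from the qualitative interactions that matter for decisions (Gunter et al., 2011) calls for a method that does not depend on the scale.

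Existing methods achieve this only at a cost. Value search (Zhang et al., 2012) needs no blip model, but it is a nonconvex problem of cube-root type (Kim and Pollard, 1990). Assuming only that the best rule is linear leads to superpolynomial statistical query lower bounds (Diakonikolas et al., 2022). Concordance-assisted learning (Fan et al., 2017) requires the blip on the recorded scale to be monotone in a linear index, which a transformation of the outcome generally destroys. Classical estimators for transformation models (Han, 1987; Sherman, 1993; Horowitz, 1996; Chen, 2002) are root-$n$ consistent for fixed $p$, but need a correct treatment-free model and independent errors. Their nonparametric extension smooths over all covariates (Chiappori et al., 2015), and the convex rank LASSO needs a linearity condition on the covariate law (Rejchel and Bogdan, 2020). G-estimation of structural nested distribution models is doubly robust, but takes the map between treated and untreated quantiles to be parametric (Vansteelandt and Joffe, 2014).

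In this article we show that an unknown scale changes neither the estimation rate nor the order of the selection threshold, and does not prevent polynomial-time computation. We know of no earlier result of this kind with an unrestricted treatment-free function. The main step is an estimating function for the scale and the blip whose mean points toward the truth from every starting value.

Section 2 gives the method and its properties. Section 3 works through an example, and Section 4 treats the linear transformation model. Proofs are in the Supporting Information.

## 2 Methodology

### 2.1 Introductory Concepts and Notation

We observe $n$ independent trajectories $(H_1,A_1,\dots,H_K,A_K,Y)$. Here $H_k$ is the history before the binary treatment $A_k$, and large values of $Y$ are preferred. The candidate tailoring variables $X_k\in\mathbb R^p$ are functions of $H_k$ and may include an intercept. We assume consistency, sequential ignorability and positivity.

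Write $\ell_k=\psi_k^\top X_k$ for the blip and $\mu_k=(\ell_k)_+-A_k\ell_k$ for the regret. For an unknown strictly increasing function $g^*$, put $Z_k=g^*(Y)+\sum_{l>k}\mu_l$. Our model is
$$U_k:=Z_k-A_k\ell_k\ \text{ is independent of }A_k\text{ given }H_k,\qquad k=1,\dots,K.\tag{1}$$
This is a distributional form of the optimal structural nested model of Robins (2004). For $K=1$ it contains
$$g^*(Y)=f(H)+A\,\psi^\top X+\varepsilon,$$
where $f$ is arbitrary and the law of $\varepsilon$ given $(H,A)$ may depend on $H$ in any way. The Box–Cox, proportional hazards and proportional odds models have this form.

The rules $\mathbb 1(\ell_k>0)$ are optimal on every scale at once. Indeed, $Z_{k-1}=U_k+(\ell_k)_+$ is independent of $A_k$ given $H_k$. Backward induction in the g-formula then shows that $Z_0$ has the same law under all regimes. Since $g^*(Y)\le Z_0$, with equality under these rules, they give a stochastically largest outcome.

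Until Section 2.5 we take $K=1$ and drop the stage index. Let $G(u\mid H)$ and $\rho(u\mid H)$ be the conditional distribution function and density of $U$. Then
$$F_a(y\mid H):=P(Y\le y\mid H,A=a)=G\{g^*(y)-a\ell\mid H\}.$$

We estimate $g^*$ only on a window of outcome values, relabeled as $I=[-1,1]$. For an outcome outside the window we use only the side on which it falls. The norm $\|\cdot\|$ is that of $L^2(I)$ for functions and Euclidean for vectors. Since $g^*$ is determined only up to an increasing affine map, we impose
$$\int_I g^*(y)\,dy=0,\qquad \int_I y\,g^*(y)\,dy=2/3.\tag{2}$$
This affects neither the rule nor the support of $\psi$.

The analyst supplies a working propensity score $\tilde\pi$ for $\pi(H)=P(A=1\mid H)$ and a working treatment-free distribution $\tilde F$, with values in $[0,1]$, for $F_0$. Both are fixed or fitted on separate data. Their errors enter only through
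$$\delta^2=\mathbb E\big[(\pi-\tilde\pi)^2\,\|\tilde F(\cdot\mid H)-F_0(\cdot\mid H)\|^2\big].$$
In a randomized trial $\delta=0$, even with $\tilde F\equiv1/2$.

### 2.2 dWOLS on a Known Scale

If $g^*$ were known, dWOLS (Wallace and Moodie, 2015) would regress $g^*(Y)$ on $(X,AX)$ with weights $|A-\tilde\pi|$. Its normal equations imply
$$\mathbb E\big[(A-\tilde\pi)X\{g^*(Y)-A\theta^\top X-\beta^\top X\}\big]=0.\tag{3}$$
They can be solved on any scale, so they do not identify $g^*$. Model (1) supplies further moment restrictions, but these are nonlinear, and minimizing their norm is a nonconvex problem. We combine them differently.

### 2.3 Transformation dWOLS

For any two outcome levels $y_0,y_1$, the difference $F_0(y_0\mid H)-F_1(y_1\mid H)$ is a nonnegative multiple of
$$\psi^\top X-g^*(y_1)+g^*(y_0).$$
This expression is linear in $(g^*,\psi)$, and the levels are ours to choose. We choose them so that the expression vanishes at the current candidate.

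Let $\mathcal G$ be the convex set of functions that are piecewise linear on $n$ equal cells of $I$, satisfy (2), have slopes in $[1/(2L),2L]$, and satisfy $g(1)-g(-1)\ge3b$. The constants $L$ and $b$ are specified in Section 2.6.

Take a candidate $(g,\theta)\in\mathcal G\times\mathbb R^p$ and put $t=\theta^\top X$. For a patient with $|t|\le2b$, define
$$M=\{m:\ m\in g(I),\ m+t\in g(I)\},\qquad y_0=g^{-1}(m),\qquad y_1=g^{-1}(m+t).$$
For $m\in M$ and a direction $\omega=(\varphi,v)\in L^2(I)\times\mathbb R^p$, let
$$\Lambda(m)=(A-\tilde\pi)\{\tilde F(y_0\mid H)-\mathbb 1(Y\le y_A)\},\qquad R_\omega(m)=v^\top X-\varphi(y_1)+\varphi(y_0).$$
The estimating function $S=(S_g,S_\theta)$ is defined by $\langle S,\omega\rangle=\int_M\Lambda R_\omega\,dm$. Explicitly, with $\Lambda=0$ outside $M$,
$$S_g(y)=g'(y)\big[\Lambda\{g(y)\}-\Lambda\{g(y)-t\}\big],\qquad S_\theta=X\int_M\Lambda\,dm.$$
If $|t|>2b$, we set $S=(0,-tX)$.

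The component $S_\theta$ has the form (3), with $g(Y)-At$ winsorized to $M$ and centered at its fitted mean. The component $S_g$ updates the scale.

By construction $R_{(g,\theta)}=0$. Hence, if $\delta=0$ and $|t|\le 2b$,
$$\mathbb E\big[\langle S,(g^*-g,\psi-\theta)\rangle\mid H\big]=\pi(1-\tilde\pi)\int_M\{F_0(y_0\mid H)-F_1(y_1\mid H)\}\,R_{(g^*,\psi)}\,dm\ \ge 0.\tag{4}$$
This holds for every candidate and every treatment-free distribution.

Several ingredients have precedents. Klein and Sherman (2002) exploit shift restrictions between outcome thresholds, and Givens et al. (2024) use doubly robust contrasts of conditional distribution functions. Updating near the current decision boundary is a device from active learning (see Zhang and Li, 2021). A continuous outcome lets us place patients exactly on that boundary, so no bandwidth is needed and the parametric rate is retained.

### 2.4 Algorithm Details

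The first algorithm uses the $q$-norm updates of Gentile (2003), restarted after hard thresholding as in Juditsky et al. (2023). Its inputs include a sparsity bound $s$ and a constant $\lambda$. Let $\Psi(z)=\|z\|_q^2/2$ with $q=2\log p$.

**Algorithm 1.** Start from any $g^\circ\in\mathcal G$ and $\theta^\circ=0$. Take disjoint batches of sizes $N_j=2^{j-1}\lceil\lambda^2s\log p\rceil$, $j=1,2,\dots$, while the data last. On a batch of size $N$:

1. Set $(g,\theta,z)=(g^\circ,\theta^\circ,0)$.
2. For each patient in turn, compute $S$ at $(g,\theta)$ and update
$$g\leftarrow\operatorname{Proj}_{\mathcal G}\Big(g+\frac\lambda NS_g\Big),\qquad z\leftarrow z+\frac{\lambda s}NS_\theta,\qquad\theta\leftarrow\theta^\circ+\nabla\Psi(z).$$
3. Average the $N$ candidates at which $S$ was computed. Keep the $s$ largest coordinates, in absolute value, of the averaged $\theta$. Call the result $(g^\circ,\theta^\circ)$.

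The final pair is $(\hat g,\hat\psi)$. Each update costs $O(p)$ operations, some one-dimensional integrals, and a convex quadratic program in $n+1$ variables.

The second algorithm is a one-step correction in the spirit of Zhang and Zhang (2014) and Javanmard and Montanari (2014). Its directions $\omega=(\varphi,v)$ have $\varphi$ piecewise linear on the grid and orthogonal to $1$ and $y$. Put $\|\omega\|_*=\|\varphi\|+\|v\|_1$ and $\sigma=n^{-1/10}$.

**Algorithm 2.** Split the sample into thirds. Run Algorithm 1 on the first third, and form $M,\Lambda,R$ at $(\hat g,\hat\psi)$, taking $M$ empty if $|t|>2b$. Define
$$B_m=(m+t-\sigma,\,m+t+\sigma]\cap(\hat g(-1),\hat g(1)],\qquad \hat w(m)=A(1-\tilde\pi)\frac{\mathbb 1\{Y\in\hat g^{-1}(B_m)\}}{|B_m|}.$$
Divide the second third into $\lceil\lambda^2\sigma^{-2}\rceil$ equal batches. For each $j$, start at $\omega=0$ and visit the batches in turn:

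1. Let $\hat Q(\omega,\omega')$ be the batch average of $\int_M\hat wR_\omega R_{\omega'}\,dm$.
2. Maximize $v'_j-\hat Q(\omega,\omega')$ over $\omega'=(\varphi',v')$ with $\|\omega'\|_*=1$. The maximum is attained at a signed coordinate vector or a normalized $L^2$ gradient.
3. Stop if the maximum is at most $\sigma$. Otherwise add $(\sigma/\lambda)\omega'$ to $\omega$.

Call the result $\omega_j$. On the remaining $n_3$ patients, let $\bar\zeta_j$ and $\hat V_j$ be the sample mean and variance of $\zeta_j=\int_M\Lambda R_{\omega_j}\,dm$. Return $\check\psi_j=\hat\psi_j+\bar\zeta_j$.

### 2.5 Multiple Intervals Estimation

For $K>1$, allot $n/K$ patients to each stage. Algorithm 1 at stage $K$ gives $\hat g$ and $\hat\psi_K$. Working backward, form the pseudo-outcome $\hat Z_k=\hat g(Y)+\sum_{l>k}\hat\mu_l$, where $\hat\mu_l$ is the regret computed from $\hat\psi_l$. Set $\hat Z_k=+\infty$ or $-\infty$ when $Y$ lies above or below $I$.

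At stage $k<K$, apply Algorithm 1 to $\hat Z_k$ with $\mathcal G$ consisting of the identity alone. The window is a given interval $I_0$ of length $4b$ such that
$$[\inf I_0-(K-1)b,\ \sup I_0]\subseteq g^*(I).\tag{5}$$
Let $\delta_k$ be the analogue of $\delta$ for the outcome $Z_k$ and the window $I_0$, with $\delta_K=\delta$.

### 2.6 Properties of the Transformation dWOLS Estimator

We use the following conditions, with fixed positive constants $\kappa,L,b$.

- **(C1)** $\|X\|_\infty\le1$, the eigenvalues of $\mathbb EXX^\top$ lie in $[\kappa,1/\kappa]$, $\|\psi\|_0\le s$, and $|\ell|\le b$.
- **(C2)** $\pi$ and $\tilde\pi$ lie in $[\kappa,1-\kappa]$.
- **(C3)** On $I$, the difference quotients of $g^*$ lie in $[1/L,L]$. Also $g^*(1)-g^*(-1)\ge4b$.
- **(C4)** $\rho(u\mid H)\le1/\kappa$ for all $u$, and $\rho(u\mid H)\ge\kappa$ for $u$ within $2b$ of $g^*(I)$.
- **(C5)** Some coordinate, whose index need not be known, has $|\psi_j|\ge\kappa$. Its conditional law given the other coordinates dominates $\kappa$ times Lebesgue measure on an interval of length $\kappa$, which may depend on them.

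These conditions involve no moments of $Y$, and no smoothness or sparsity of the treatment-free distribution as a function of $H$. For example, (C4) holds for any bounded $f$ and independent errors with a bounded, continuous, positive density. Condition (C5) is the usual continuous-regressor assumption for transformation models. Some such assumption is needed, since a constant blip does not identify the scale.

**Theorem 1.** *Oracle Rate: Assume (C1)–(C5) and $p\ge3$. There are $\lambda_0$ and $n_0$, depending only on $(\kappa,L,b)$, such that for $\lambda\ge\lambda_0$ and $n\ge n_0$,*
$$\mathbb E\big(\|\hat g-g^*\|^2+\|\hat\psi-\psi\|^2\big)\le C\Big(\frac{s\log p}n+\delta^2\Big),$$
*where $C$ depends only on $(\kappa,L,b,\lambda)$.*

The next two theorems hold along any sequence of laws satisfying the conditions with the same constants. They take $\lambda$ to be a sufficiently large constant and use one more condition.

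- **(C6)** $\rho(\cdot\mid H)$ is $(1/\kappa)$-Lipschitz, and $s^2\log(np)=o(n^{1/5})$.

**Theorem 2.** *Correct Sparsity: Assume (C1)–(C6), $p\to\infty$ and $\delta\le\kappa^{-1}\sqrt{\log p/n}$. There is a constant $C_1$ such that, with $\tau_n=C_1\sqrt{\log p/n}$,*
$$P\big(\max_j|\check\psi_j-\psi_j|\le\tau_n\big)\to1.$$
*Hence, with probability tending to one, the set $\{j:|\check\psi_j|>\tau_n\}$ contains no $j$ with $\psi_j=0$ and every $j$ with $|\psi_j|>2\tau_n$.*

**Theorem 3.** *Asymptotic Normality: Assume (C1)–(C6) and $\delta=o(n^{-1/2})$. Then, uniformly in $j$,*
$$\sqrt{n_3}\,(\check\psi_j-\psi_j)\big/\hat V_j^{1/2}\to_dN(0,1),\qquad \hat V_j=O_p(1).$$

**Theorem 4.** *Optimality: Let $2\le s\le\sqrt p$ and $s^2\log p\le n$, with $p$ large. There is a family of randomized trials satisfying (C1)–(C5) with absolute constants, in which $g^*$ and the law of $U$ are known, $U$ is Gaussian, and all nonzero coefficients are at least $c\sqrt{\log p/n}$. Over this family, every estimator has maximal risk at least $cs\log p/n$, and every selection procedure has maximal error probability at least $1/2$.*

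**Remark.** Theorem 4 is the standard sparse regression bound. It shows that knowing the scale would improve neither Theorem 1 nor Theorem 2 by more than a constant. Theorem 3 needs no lower bound on the coefficient being estimated and no sparsity of an inverse information matrix.

**Corollary 1.** *Double Robustness: Suppose that either $\tilde\pi$ or $\tilde F$ has root mean squared error $O(\sqrt{s\log p/n})$. Then the bound of Theorem 1 is $O(s\log p/n)$, however wrong the other model is. Theorem 2 holds if either error is $O(\sqrt{\log p/n})$, as for a correct regular parametric model of fixed dimension.*

**Corollary 2.** *Rank Invariance: Fix $\alpha\in(0,1/2)$ and let $F_Y$ be the distribution function of $Y$. Impose the conditions on the outcome $\{2F_Y(Y)-1\}/(1-2\alpha)$. Then the bound on difference quotients in (C3) follows from (C4), with $L=2/\{\kappa(1-2\alpha)\}$. Theorems 1 and 2 remain valid if the algorithms replace $F_Y$ by its empirical version from a reserved fixed fraction of the sample.*

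Thus the transformation of the original outcome may be any strictly increasing function. If $\tilde F$ is also based on ranks, the output is unchanged by every such recoding of $Y$.

**Corollary 3.** *Multiple Stages: Assume (1), (5), conditions (C1)–(C2) at all stages, and (C3)–(C5) at stage $K$. For $k<K$, let the conditional density of $U_k$ be at most $1/\kappa$ everywhere and at least $\kappa$ within $b$ of $I_0$. Then, with $\lambda$ and $n$ as in Theorem 1 and $C$ depending also on $K$,*
$$\mathbb E\|\hat\psi_k-\psi_k\|^2\le C\Big(\frac{s\log p}n+\sum_{l\ge k}\delta_l^2\Big),\qquad k=1,\dots,K.$$

**Remark.** The correct nuisance model may differ between stages. No margin condition is imposed, and the earlier blips may be discrete or zero. Suppose the nuisance terms are $O(s\log p/n)$ and the nonzero coefficients have magnitude at least $\psi_{\min}$. Thresholding $\hat\psi_k$ at $\psi_{\min}/2$ then makes $O\{s\log p/(n\psi_{\min}^2)\}$ selection errors on average.

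## 3 An Analytical Example

Let $X_1,X_2$ be independent and uniform on $[-1,1]$, and assign treatment by a fair coin. Let $\log Y=f(X)+A\ell+\varepsilon$, with $\ell=X_1+1/2$, independent $\varepsilon\sim N(-1/2,1)$, and
$$e^{f(X)}=(2+X_2)\,u(X_1)\,\frac{\ell}{e^\ell-1},\qquad u(x)=1+32\cdot\mathbb 1(-1/2<x<0).$$
The function $f$ is bounded. The best rule uses $X_1$ only, and treatment harms a quarter of the patients.

The blip on the recorded scale is $(2+X_2)u(X_1)\ell$. We have
$$\mathbb E\{u(X_1)\ell\}=\tfrac52,\qquad \mathbb E\{X_1u(X_1)\ell\}=\tfrac13-\tfrac{32}{96}=0.$$
The least squares limit of the blip, which is the target of pdWOLS, is therefore $5+2.5X_2$. It omits the tailoring variable, keeps the prognostic one, and treats everyone, even though the propensity score is known.

With a wide enough window, this example satisfies (C1)–(C6) and $\delta=0$. Our results apply, also after exponentially many independent uniform noise covariates are added, within the range allowed by (C6).

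## 4 Application to the Linear Transformation Model

Consider the model $g^*(Y)=\beta^\top X+\varepsilon$, where $\varepsilon$ is independent of $X$ and both $g^*$ and the law of $\varepsilon$ are unknown. It can be turned into a randomized trial.

Pair the observations as $(X^{(0)},Y^{(0)})$ and $(X^{(1)},Y^{(1)})$, toss a fair coin $A$, and retain $Y^{(A)}$. Model (1) then holds with
$$H=(X^{(0)},X^{(1)}),\qquad \ell=(2\beta)^\top\frac{X^{(1)}-X^{(0)}}2,\qquad U=\beta^\top X^{(0)}+\varepsilon^{(A)},\qquad\delta=0.$$

**Corollary 4.** *Let $\|X\|_\infty\le1$, let $\operatorname{Cov}(X)$ have eigenvalues in $[\kappa,1/\kappa]$, and let $\|\beta\|_0\le s$ and $|\beta^\top X|\le b/2$. Assume (C3), and (C5) for $\beta$. Let $\varepsilon$ have a density that is at most $1/\kappa$ everywhere and at least $\kappa$ within $3b$ of $g^*(I)$. Then Algorithm 1 estimates $\beta$, and $g^*$ on $I$, with mean squared error $O(s\log p/n)$. Under (C6), Theorems 2 and 3 also apply.*

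This requires neither a linearity condition on $X$ nor the maximization of a rank correlation.

## 5 Discussion

Double robustness protects the selection of tailoring variables against one wrong nuisance model. We have shown that, for a continuous outcome, the protection extends to the choice of scale at no cost in rate. The result rests on inequality (4), which rules out spurious solutions and removes the need for a consistent starting value.

Model (1) concerns distributions, so on a known scale it is stronger than a mean model. Theorems 2 and 3 cover the last stage only, and the sparsity range in (C6) is probably not the largest possible. Theorem 3 needs a small product of nuisance errors, which one correct estimated model does not always provide. We do not claim semiparametric efficiency.

The algorithms take $s,L,b$ and $\lambda$ as inputs, and the selection threshold involves an unspecified constant. Data-driven tuning and numerical performance remain to be studied.

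## Supporting Information

The positive constants $c,C$ may change from line to line. They depend only on the constants in the assumptions and, once it has been fixed, on $\lambda$.

### A. Preliminaries

Interpolate $g^*$ linearly on the grid and restore (2) by an affine map. For large $n$, the result belongs to $\mathcal G$ and is uniformly within $C/n$ of $g^*$. From now on, $g^*$ denotes this element of $\mathcal G$. By (C4), $\rho\ge\kappa$ within $b$ of $g^*(I)$, and
$$F_a(y\mid H)=G\{g^*(y)-a\ell\mid H\}+r_a(y,H),\qquad y\in I,\tag{6}$$
with $|r_a|\le C/n$.

For use in the corollaries, we allow larger remainders. We prove Theorem 1 for any outcome satisfying (6), with $\delta^2$ replaced by
$$\bar\delta^2=\delta^2+\sum_{a=0}^1\mathbb E\|r_a(\cdot,H)\|^2.$$
We prove Theorem 2 in the same generality, provided $|r_a|\le n^{-1/5}$.

Fix a candidate and a history with $|t|\le2b$. Averaging over $A$ and $Y$ gives
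$$\mathbb E(\Lambda\mid H)=\pi(1-\tilde\pi)\{F_0(y_0\mid H)-F_1(y_1\mid H)\}+(\pi-\tilde\pi)(\tilde F-F_0)(y_0\mid H).$$
Put
$$d(m)=\ell-g^*(y_1)+g^*(y_0)=R_{(g^*-g,\,\psi-\theta)}(m).$$
Let $w(m)$ be $\pi(1-\tilde\pi)$ times the average of $\rho(\cdot\mid H)$ between $g^*(y_1)-\ell$ and $g^*(y_0)$. Both points are within $b$ of $g^*(I)$. Hence
$$\mathbb E(\Lambda\mid H)=wd+e,\qquad c\le w\le C,\qquad \mathbb E\Big[\mathbb 1(|t|\le2b)\int_Me^2\,dm\Big]\le C\bar\delta^2.\tag{7}$$
The last bound follows by changing variables from $m$ to $y_0$ or $y_1$.

### B. Two Lemmas

**Lemma 1.** *Form $M$ and $R$ at $(g,\theta)$, where $g\in\mathcal G$, $|t|\le5b/4$ almost surely, and $|\theta_j|\ge\kappa/2$ for the coordinate in (C5). For every $\omega=(\varphi,v)$ with $\varphi$ orthogonal to $1$ and $y$,*
$$\mathbb E\int_MR_\omega^2\,dm\ge c(\|\varphi\|^2+\|v\|^2).$$

*Proof.* We begin with a deterministic inequality. For $\eta\in L^2[0,1]$ and a nondegenerate closed interval $T\subset(0,1/2)$, let
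$$\mathcal E_T(\eta)=\int_T\min_z\int_0^{1-l}\{\eta(u+l)-\eta(u)-z\}^2\,du\,dl.$$
Expanding the square gives
$$\mathcal E_T(\eta)=\int_0^1\nu\eta^2-\iint\mathbb 1(|u-u'|\in T)\,\eta(u)\eta(u')\,du\,du'-\int_T\frac1{1-l}\Big(\int_{1-l}^1\eta-\int_0^l\eta\Big)^2dl,$$
where
$$\nu(u)=|\{l\in T:l\le1-u\}|+|\{l\in T:l\le u\}|\ge|T|.$$
The last two terms have bounded kernels and so define compact operators. Thus $\mathcal E_T$ is the quadratic form of a nonnegative Fredholm operator. It is therefore bounded below on the orthogonal complement of its null space.

If $\mathcal E_T(\eta)=0$, then $\eta(u+l)-\eta(u)$ is almost everywhere a function of $l$ alone. Applying $\partial_u\partial_l$ in the sense of distributions gives $\eta''(u+l)=0$. Applying $\partial_u^2$ then gives $\eta''(u)=0$. So $\eta$ is affine on each of the overlapping intervals $(\inf T,1)$ and $(0,1-\inf T)$, and hence on $(0,1)$. It follows that
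$$\mathcal E_T(\eta)\ge c_T\|\eta_\perp\|_{L^2}^2,$$
where $\eta_\perp$ is $\eta$ minus its best affine approximation.

Now take $\eta=\varphi\circ g^{-1}$ on $g(I)$, an interval with length in $[3b,4L]$. Then $R_\omega(m)=v^\top X-\eta(m+t)+\eta(m)$.

Condition on all coordinates of $X$ except the one in (C5). The law of $t$ dominates $\kappa/|\theta_j|$ times Lebesgue measure on an interval of length $\kappa|\theta_j|$. This interval lies in $[-5b/4,5b/4]$, so $c\le|\theta_j|\le C$.

Rescale $g(I)$ to $[0,1]$. The rescaled $|t|$ is at most $5/12$, and its conditional law dominates $c$ times Lebesgue measure on one of finitely many fixed intervals $T$. The shifts $t$ and $-t$ give the same minimum over $z$. Therefore
$$\mathbb E\int_MR_\omega^2\,dm\ge c\|\eta_\perp\|_{L^2}^2.$$

Write $\varphi=\beta_0+\beta_1g+\eta_\perp\circ g$. Integrating against $1$ and $y$, and using (2) for $g$, gives $|\beta_0|+|\beta_1|\le C\|\eta_\perp\|_{L^2}$. Hence $\|\varphi\|^2\le C\,\mathbb E\int_MR_\omega^2$.

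Finally, $|M|\ge b$ and $|M|(v^\top X)^2\le2\int_MR_\omega^2+C\|\varphi\|^2$. Taking expectations and using (C1) bounds $\|v\|^2$. ∎

**Lemma 2.** *For every $(g,\theta)\in\mathcal G\times\mathbb R^p$, with $D^2=\|g-g^*\|^2+\|\theta-\psi\|^2$,*
$$\mathbb E\langle S,(g^*-g,\psi-\theta)\rangle\ge c_0D^2-C\bar\delta^2,\qquad\|S_g\|\le C,\qquad\mathbb E\|S_\theta\|_\infty^2\le C(1+D^2).$$

*Proof.* The last two bounds follow from $|\Lambda|\le1$, $|M|\le4L$ and $\mathbb Et^2\le C(1+D^2)$.

Let $\chi=g\circ(g^*)^{-1}$ on $g^*(I)=[u_-,u_+]$, and extend it to $\mathbb R$ with slope one. Both $\chi$ and $\chi^{-1}$ are $C$-Lipschitz. Define
$$\Delta(u)=\chi(u+\ell)-\chi(u)-t,\qquad J=\{u:\ u\in g^*(I),\ u+\ell\in g^*(I)\}.$$
On $J$, the function $-\Delta$ is the contrast $R_{(g-g^*,\theta-\psi)}$ formed at $(g^*,\psi)$. Lemma 1 gives
$$\mathbb E\int_J\Delta^2\,du\ge cD^2.\tag{8}$$
We now bound the conditional mean of the inner product, given $H$, from below in terms of $\int_J\Delta^2$.

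*Case $|t|>2b$.* The inner product equals $t(t-\ell)\ge t^2/2$. Since $|\Delta|\le Cb+|t|\le C|t|$, this is at least $c\int_J\Delta^2$.

*Case $|t|\le2b$.* By (7), the conditional mean is
$$\int_M(wd+e)d\ge c\int_Md^2-C\int_Me^2.$$
Put $J'=\chi^{-1}(M)$, an interval of length at least $c$. For $u\in J'$ and $m=\chi(u)$,
$$d(m)=u+\ell-g^*(y_1),\qquad\Delta(u)=\chi(u+\ell)-\chi\{g^*(y_1)\}.$$
Thus $|\Delta(u)|\le C|d(m)|$, and $\int_{J'}\Delta^2\le C\int_Md^2$.

It remains to control the integral over $J\setminus J'$. Suppose $t\ge0$, the other sign being symmetric. Then $J'=[u_-,u_1]$, where $\chi(u_1)+t=\chi(u_+)$, and $J\setminus J'\subseteq(u_1,u_+-\ell]$. Let
$$a=|\Delta(u_1)|=|\chi(u_1+\ell)-\chi(u_+)|\le C.$$
The interval $(u_1,u_+-\ell]$ has length at most $Ca$, and $\Delta$ is $C$-Lipschitz. Hence $\int_{J\setminus J'}\Delta^2\le Ca^3$. Also $|\Delta|\ge a/2$ on a subinterval of $J'$ of length $ca$, so $\int_{J'}\Delta^2\ge ca^3$. Consequently $\int_J\Delta^2\le C\int_Md^2$.

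Combining the two cases with (7) and (8) proves the lemma. ∎

### C. Proof of Theorem 1

Consider a batch of size $N$ with candidates $(g_i,\theta_i)$, estimating functions $S_i$ and errors $D_i$. Let $D_\circ$ be the error at the start of the batch.

Projection onto $\mathcal G$ does not increase the distance to $g^*$. Expanding the squared distance and telescoping gives
$$\frac1N\sum_i\langle S_{g,i},g^*-g_i\rangle\le\frac{\|g^\circ-g^*\|^2}{2\lambda}+\frac{C\lambda}N.$$

For $\theta$ we use the standard smoothness inequality for $q\ge2$,
$$\Psi(z+u)\le\Psi(z)+\langle\nabla\Psi(z),u\rangle+\tfrac{q-1}2\|u\|_q^2.$$
We also have $\|u\|_q^2\le3\|u\|_\infty^2$ and $\Psi(z)\ge\langle z,u\rangle-\|u\|_1^2/2$. Telescope the smoothness inequality, and apply the last inequality with $u=\psi-\theta^\circ$, which is $2s$-sparse. This yields
$$\frac1N\sum_i\langle S_{\theta,i},\psi-\theta_i\rangle\le\frac{\|\theta^\circ-\psi\|^2}\lambda+\frac{3\lambda s\log p}{N^2}\sum_i\|S_{\theta,i}\|_\infty^2.$$

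Patient $i$ is independent of $(g_i,\theta_i)$. With $\bar D^2=N^{-1}\sum_i\mathbb ED_i^2$, Lemma 2 therefore gives
$$c_0\bar D^2\le\frac{\mathbb ED_\circ^2}\lambda+\frac{C\lambda s\log p}N(1+\bar D^2)+C\bar\delta^2,$$
where $C$ does not depend on $\lambda$. Since $N\ge\lambda^2s\log p$, the coefficient of $\bar D^2$ on the right is at most $c_0/2$ for large $\lambda$.

By convexity, the averaged candidate has mean squared error at most $\bar D^2$. Passing to the nearest $s$-sparse vector at most doubles the distance to $\psi$. For $\lambda\ge\lambda_0$, the mean squared error $E_j$ after batch $j$ thus satisfies
$$E_j\le\tfrac14E_{j-1}+C\big(s\log p/N_j+\bar\delta^2\big).$$

Here $E_0\le C$, because $\mathcal G$ is bounded and $\|\psi\|^2\le b^2/\kappa$. The batch sizes double, so iteration gives $E_j\le C(s\log p/N_j+\bar\delta^2)$. The last batch has size at least $n/4$. If no batch fits, the claim follows from $E_0\le C$. ∎

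### D. Proof of Theorem 2

Let $\omega^*=(g^*-\hat g,\psi-\hat\psi)$, which is an admissible direction for Algorithm 2. By Theorem 1 and (C6),
$$\|\omega^*\|_*=O_p\big(s\sqrt{\log p/n}\big)=o_p(n^{-2/5}).\tag{9}$$
Condition on the first third of the sample, and work on the event $\|\omega^*\|_*\le n^{-2/5}$. Then $|t-\ell|\le n^{-2/5}$, and Lemma 1 applies at $(\hat g,\hat\psi)$ for large $n$.

A bounded $C$-Lipschitz function on $I$ satisfies $\|\varphi\|_\infty^3\le C\|\varphi\|^2$. Hence $\|\hat g-g^*\|_\infty\le Cn^{-4/15}\le C\sigma^2$.

*Step 1: the weights.* Both $g^*(y_0)$ and $g^*(y_1)-\ell$ equal $m+O(\sigma^2)$. The image of $B_m$ under $g^*\circ\hat g^{-1}$, shifted by $-\ell$, lies within $C\sigma$ of $m$. It has length $|B_m|+O(\sigma^2)$, where $|B_m|\ge\sigma$.

Put $w_1=\mathbb E(\hat w\mid H)$. By (6), (C6) and $|r_1|\le\sigma^2$, uniformly in $m$ and $H$,
$$w(m)=\pi(1-\tilde\pi)\rho(m\mid H)+O(\sigma),\qquad w_1(m)=w(m)+O(\sigma).\tag{10}$$
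Define $Q(\omega,\omega')=\mathbb E\int_Mw_1R_\omega R_{\omega'}\,dm$. By (7), (10) and Lemma 1,
$$|Q(\omega,\omega')|\le C\|\omega\|_*\|\omega'\|_*,\qquad Q(\omega,\omega)\ge c\,\mathbb E\int_MR_\omega^2\ge c\|v\|^2.$$
In particular, $\mathcal L_j(\omega)=Q(\omega,\omega)/2-v_j\ge-C$. These constants do not depend on $\lambda$.

*Step 2: the directions.* Every iterate satisfies $\|\omega\|_*\le C/\sigma$. For one patient, the functional $\omega'\mapsto\int_M\hat wR_\omega R_{\omega'}$ therefore has dual norm at most $C\sigma^{-2}$.

The mean of $N$ independent centered Hilbert space variables of norm at most $B$ exceeds $x$ in norm with probability at most $2\exp\{-Nx^2/(2B^2)\}$ (Pinelis, 1994). Apply this to the function component and to each of the $p$ scalar components, conditionally on earlier batches, with $N\ge cn\sigma^2$. A union bound over components, batches and $j$ shows that, with probability tending to one, every step satisfies
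$$\sup_{\|\omega'\|_*=1}|\hat Q(\omega,\omega')-Q(\omega,\omega')|\le C\sigma^{-3}\sqrt{\log(np)/n}\le\sigma/2.$$
The last inequality uses $\log(np)=o(n^{1/5})$.

On this event, each update lowers $\mathcal L_j$ by at least
$$\frac{\sigma^2}{2\lambda}-\frac{C\sigma^2}{\lambda^2}\ge\frac{\sigma^2}{4\lambda}.$$
Since $\mathcal L_j(0)=0$ and $\mathcal L_j\ge-C$, for large $\lambda$ the algorithm stops before the batches run out. At that point $\mathcal L_j(\omega_j)\le0$, so $Q(\omega_j,\omega_j)\le CQ(\omega_j,\omega_j)^{1/2}$. We conclude that, for all admissible $\omega'$,
$$\mathbb E\int_MR_{\omega_j}^2\le C,\qquad\|\omega_j\|_*\le C/\sigma,\qquad|Q(\omega_j,\omega')-v_j'|\le2\sigma\|\omega'\|_*.\tag{11}$$

*Step 3: the correction.* Condition also on the second third. Since $d=R_{\omega^*}$, relations (7), (10), (11) and the Cauchy–Schwarz inequality give
$$\mathbb E\zeta_j=Q(\omega_j,\omega^*)+O(\sigma\|\omega^*\|_*+\bar\delta)=\psi_j-\hat\psi_j+O(\sigma\|\omega^*\|_*+\bar\delta).$$
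By (9), uniformly in $j$,
$$\check\psi_j-\psi_j=\bar\zeta_j-\mathbb E\zeta_j+O(\bar\delta)+o_p(n^{-1/2}).\tag{12}$$

By (11), $\mathbb E\zeta_j^2\le C$ and $|\zeta_j|\le C/\sigma$. Bernstein's inequality and a union bound give, with probability at least $1-2/p$,
$$\max_j|\bar\zeta_j-\mathbb E\zeta_j|\le C\sqrt{\frac{\log p}n}+\frac{C\log p}{\sigma n}\le C\sqrt{\frac{\log p}n}.$$
Together with (12), this proves the theorem. ∎

### E. Proof of Theorem 3

The derivation of (12) did not use $p\to\infty$, and now $\bar\delta=o(n^{-1/2})$. We first show that $\operatorname{Var}\zeta_j\ge c$.

Write $M=[m_-,m_+]$ and $\Omega(z)=\int_{M\cap[z,\infty)}R_{\omega_j}\,dm$. Let $W$ be $\hat g$ evaluated at the point of $I$ nearest to $Y$. Given $H$ and $A=0$, the variable $\zeta_j$ equals $\tilde\pi\,\Omega(W)$ plus a constant.

By (C3) and (C4), the conditional law of $W$ has density at least $c$ on the interior of $M$. It also has mass at least $c$ at or beyond each endpoint. With $\bar\Omega$ the conditional mean of $\Omega(W)$, it follows that
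$$\operatorname{Var}(\zeta_j\mid H,A=0)\ge c\Big[\int_M(\Omega-\bar\Omega)^2+\{\Omega(m_-)-\bar\Omega\}^2+\{\Omega(m_+)-\bar\Omega\}^2\Big].$$
Now $R_{\omega_j}=-\Omega'$ on $M$, and $\rho$ is bounded and Lipschitz. Integration by parts gives
$$\Big|\int_M\rho(m\mid H)R_{\omega_j}\,dm\Big|\le C\operatorname{Var}(\zeta_j\mid H,A=0)^{1/2}.$$

Take $\omega'$ in (11) to be the $j$th coordinate vector, and use (10). This gives
$$\mathbb E\Big[\pi(1-\tilde\pi)X_j\int_M\rho(m\mid H)R_{\omega_j}\,dm\Big]=1+O(\sigma).$$
The last two displays and (C2) imply $\operatorname{Var}\zeta_j\ge c$.

Thus $c\le\operatorname{Var}\zeta_j\le C$ and $|\zeta_j|\le C/\sigma$. The conditional Berry–Esseen bound for $\bar\zeta_j$ is $C/(\sigma\sqrt n)\to0$. Chebyshev's inequality gives $\hat V_j-\operatorname{Var}\zeta_j=O_p\{1/(\sigma\sqrt n)\}$. The theorem follows from (12) and Slutsky's lemma. ∎

### F. Proof of Theorem 4

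Let $X$ be uniform on $[-1,1]^p$, let $A$ be a fair coin, and let $Y=A\psi^\top X+\varepsilon$ with $\varepsilon\sim N(0,1)$. Take
$$\psi=\big(\tfrac14,\ \epsilon\mathbb 1_T\big),\qquad\epsilon=c'\sqrt{\log p/n},$$
where $T\subseteq\{2,\dots,p\}$ has $s-1$ elements. For $c'\le1/4$, conditions (C1)–(C5) hold with $b=1/2$ and $g^*$ the identity.

A greedy packing gives a family of sets $T$ with log-cardinality at least $cs\log p$ and pairwise symmetric differences at least $(s-1)/2$. The Kullback–Leibler divergence between any two of the sample laws is at most $ns\epsilon^2/6$.

For small $c'$, Fano's inequality shows that every procedure misidentifies some $T$ with probability at least $1/2$. This is the selection bound. The risk bound follows because the parameters are separated by at least $\epsilon\sqrt{(s-1)/2}$. ∎

### G. Proofs of the Corollaries

*Corollary 1.* Both factors in the definition of $\delta$ are bounded. Hence $\delta$ is at most a constant times the smaller of the two root mean squared errors. ∎

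*Corollary 2.* For the rank-transformed outcome, the true scale is an affine reparametrization of the quantile function of $U+A\ell$. The density of this variable is $\mathbb E\rho(z-A\ell\mid H)$. By (C4), it lies in $[\kappa,1/\kappa]$ within $b$ of the image of the window.

This gives the stated value of $L$. It also shows that the $F_a(\cdot\mid H)$ are $C$-Lipschitz on a fixed neighborhood of $I$.

Let $d_n$ be the supremum error of the empirical distribution function. Using that function in place of $F_Y$ moves each outcome by at most $Cd_n$. So (6) holds with $|r_a|\le C(d_n+1/n)$.

The Dvoretzky–Kiefer–Wolfowitz inequality gives $\mathbb Ed_n^2\le C/n$. Apply Sections C and D conditionally on the reserved sample. In Theorem 2, the additional bias is $O_p(n^{-1/2})=o_p(\tau_n)$. ∎

*Corollary 3.* Stage $K$ is covered by Theorem 1. At a stage $k<K$ the scale is the identity. For $|t|\le2b$ we have $d=\ell_k-t$ and $|M|\ge2b$. For $|t|>2b$ we have $t(t-\ell_k)\ge\frac23(t-\ell_k)^2$. So Lemma 2 holds without (C5), and Section C applies conditionally on the later-stage estimates. It remains to bound the remainders in (6).

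When $Y\notin I$, condition (5) puts $Z_k$ and $\hat Z_k$ on the same side of $I_0$. For the analysis we may therefore set $\hat Z_k=Z_k$ on that event. The outcome $Y$ has a bounded density on $I$, and $t\mapsto t_+-at$ is $1$-Lipschitz for $a\in\{0,1\}$. With (C1), this gives
$$\mathbb E(\hat Z_k-Z_k)^2\le C\Big(n^{-2}+\|\hat g-g^*\|^2+\sum_{l>k}\|\hat\psi_l-\psi_l\|^2\Big).$$

Next, let $Z$ and $\hat Z$ have distribution functions $F$ and $\hat F$, where $F$ is $(1/\kappa)$-Lipschitz. Let $\mathcal R$ be the region between their graphs. Then
$$\int(\hat F-F)^2dy=2\iint_{\mathcal R}|v-F(y)|\,dv\,dy\le\frac2\kappa\iint_{\mathcal R}|F^{-1}(v)-y|\,dy\,dv.$$
The right side equals $\kappa^{-1}\int_0^1(\hat F^{-1}-F^{-1})^2dv$. This is at most $\kappa^{-1}\mathbb E(\hat Z-Z)^2$, since the quantile coupling minimizes mean squared distance.

Applying this conditionally on $(H_k,A_k=a)$ and using (C2) gives
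$$\sum_a\mathbb E\|r_a\|_{L^2(I_0)}^2\le C\,\mathbb E(\hat Z_k-Z_k)^2.$$
Replacing $Z_k$ by $\hat Z_k$ changes $\delta_k$ by at most $(\mathbb E\|r_0\|^2_{L^2(I_0)})^{1/2}$. Backward induction on $k$ completes the proof. ∎

*Corollary 4.* The paired covariate $(X^{(1)}-X^{(0)})/2$ is bounded by one and has second moment matrix $\operatorname{Cov}(X)/2$. Also $|\ell|\le b$, and $\rho(\cdot\mid H)$ is the error density shifted by at most $b/2$. This verifies (C1)–(C4) with a smaller $\kappa$.

For (C5), condition first on $X^{(0)}$ and the remaining coordinates of $X^{(1)}$. The relevant coordinate of the difference then has density at least $c$ on an interval of length $c$. That interval contains a cell of a fixed finite grid. Given only the remaining coordinates of the difference, some cell is covered with probability at least $c$. Hence (C5) holds with a smaller $\kappa$, and Theorems 1–3 apply to the $\lfloor n/2\rfloor$ pairs. ∎
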